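# The Angular Resolution of LINSCAN on Thin Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

LINSCAN separates intersecting linear clusters, such as seismic faults, by comparing Gaussians fitted to nearest-neighbor sets. We determine how shallow a crossing it can resolve in a planar model. Two straight faults of half-lengths 2 and 1 are Poisson sampled at rate $n$, with Gaussian noise $\sigma=n^{-\beta}$ for $1<\beta<2$. Resolving them means that each fault, outside a fixed zone around the crossing, lies in its own cluster of core points.

We prove a sharp threshold at the angle $\sqrt{\gamma_a w}$, where $w=\sqrt{12}\,\sigma$ and the explicit constant $\gamma_a$ tends to 1 as the zone shrinks. For angles $\theta$ below the threshold and above $(\log n)^{50}/n$, every neighborhood size chosen in advance fails with high probability, however the density parameters are tuned. If a parallel fault is added at distance $H\ge\theta$, the threshold under the best fixed choice of units is $\theta H=w$. Finally, a tuned modification of LINSCAN's distance resolves polynomially smaller angles in the same model.

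## 1 Introduction

DBSCAN and OPTICS find clusters by linking nearby points in dense regions (Ester et al., 1996; Ankerst et al., 1999). With Euclidean distance, they join any two dense lines that cross. Dennehy et al. (2026) introduced LINSCAN to avoid this. It replaces each point by a Gaussian fitted to its nearest neighbors, so that points on differently oriented lines become far apart.

LINSCAN was designed for nearly orthogonal clusters, and its synthetic tests use crossing angles of at least $0.1\pi$. It has also been used to measure the distribution of angles between faults (Zou et al., 2023), so it is natural to ask how far toward small angles its success extends. The existing theory, which concerns symmetry and a relaxed triangle inequality for the distance, does not answer this.

In this paper, we answer the question for faults that are thinner than the spacing between their points. The critical angle is of the order of the *square root* of the fault width. The limit comes from the distance measure, since the same Gaussians compared in a different way resolve much smaller angles.

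### 1.1 Motivating Problem

Consider the segments
$$A=\{(s,0):|s|\le2\},\qquad B=\{(s,\theta s):|s|\le1\},\qquad C=\{(s,H):-2\le s\le-\tfrac32\}.$$
The **two-fault model** uses $A$ and $B$, and the **three-fault model** adds $C$. Since $\theta\to0$, we identify the slope $\theta$ with the crossing angle.

On each fault, independently, the abscissas $S_i$ form a Poisson process of rate $n$. The data point $X_i$ is the corresponding point of the fault, displaced vertically by $\sigma W_i$, where the $W_i$ are independent standard normals. Throughout,
$$\sigma=n^{-\beta}\ \text{ for a fixed }\beta\in(1,2),\qquad w=\sqrt{12}\,\sigma .$$
Thus $w$ is the width of a uniform strip with the same variance.

We fix $a\in(0,\frac12]$ and call a point **outer** if $|S_i|\ge a$. The task is to group the outer points by fault.

### 1.2 Contributions

All results concern this model and clusters of core points (Section 2.2). The negative results assume $\theta\ge(\log n)^{50}/n$ and a neighborhood size chosen independently of the sample.

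1. We find the threshold for resolving two faults in the units above, including its constant (Theorem 3.4).
2. Shrinking the coordinates helps LINSCAN at an isolated crossing. We show that with three faults and $H\ge\theta$, the threshold over all fixed choices of units is $\theta H=w$ (Theorem 3.5).
3. We add one parameter to the distance and show that, suitably tuned, it resolves angles down to $(\sigma^2/n)^{1/5}\log n$ (Theorem 4.1).

### 1.3 Notation

We write $k\ge3$ for eccPts, $m$ for minPts, and $L=\log n$. We always assume
$$L^{50}/n\le\theta=O(\sqrt w),\qquad\text{and, when }C\text{ is present,}\quad\theta\le H=O(w/\theta).\tag{1}$$
Set
$$\gamma=\frac{\theta^2}{w},\quad\gamma'=\frac{\theta H}{w},\quad r=\frac k{2n},\quad h=\frac r\theta,\quad\bar h=\min(h,1),\quad q_0=\frac{\sqrt3\,\sigma}{r}.$$
Here $r$ and $q_0$ are the typical radius and aspect ratio of a neighborhood on an isolated fault. The faults $A$ and $B$ are $r$ apart at abscissa $h$. We will often use
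$$\theta/q_0=2\gamma h,\qquad H/q_0=2\gamma'h.\tag{2}$$

The sequence $k=k_n$ is deterministic, and "w.h.p." means with probability tending to 1. The letter $c$ denotes positive constants, and error terms are uniform over data points.

## 2 Background: LINSCAN and Density-Based Clusters

### 2.1 LINSCAN

We follow Section 3.1 of Dennehy et al. Let $N_i$ consist of the $k$ data points closest to $X_i$, including $X_i$, or of all the points if there are fewer than $k$. Let $P_i$ be the Gaussian with the mean of $N_i$ and with the covariance of $N_i$ divided by its largest eigenvalue. For Gaussians with parameters $(\mu,\Sigma)$ and $(\mu',\Sigma')$, put
$$D_{\rm cov}=\tfrac12\|\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}-I\|_F+\tfrac12\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_F,$$
$$D_{\rm mean}=\tfrac1{\sqrt2}\|\mu-\mu'\|_{\Sigma^{-1}}+\tfrac1{\sqrt2}\|\mu-\mu'\|_{\Sigma'^{-1}},$$
where $\|x\|_Q^2=x^TQx$. LINSCAN uses the sum of these two terms.

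Multiplying all coordinates by $\lambda>0$ changes only the second term. We therefore work with
$$D=D_{\rm cov}+\lambda D_{\rm mean},$$
where the constant $\lambda$ represents the choice of units.

### 2.2 Clusters

Let $G_\epsilon$ be the graph joining $i$ and $j$ when $D(P_i,P_j)\le\epsilon$. A point is **core** if at least $m$ points are within $\epsilon$ of it. A **cluster at level $\epsilon$** is a component of the subgraph induced by the core points.

This is the convention of Algorithm 1 in Dennehy et al. and of DBSCAN\* (Campello et al., 2013). It gives the order-independent hierarchy underlying OPTICS. We allow any clusters to be selected from this hierarchy. We do not model extraction rules that attach non-core points or otherwise depart from it.

We say that $k$ **resolves** the sample if, for some $m$, each fault $F$ has a level $\epsilon_F$ and a cluster at that level whose outer points are exactly those of $F$. Both $m$ and the levels may depend on the sample and on the true labels.

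### 2.3 Related Work

**Local Covariance Methods:** Goldberg et al. (2009) compared local Gaussians using Mahalanobis and Hellinger distances. The closest theory is that of Arias-Castro, Lerman and Zhang (2017). They prove that thresholding differences of local covariances separates intersecting manifolds, under conditions involving an unspecified constant that depends on the angle. Our positive results use their idea of leaving out the intersection and linking across it. They also observe that Mahalanobis distances separate noiseless parallel segments. Theorem 3.5 measures this effect when there is noise and a crossing.

**Other Guarantees for Intersections:** Chen, Little and Narayan (2025) give sufficient conditions, in terms of angle and noise, for a method based on paths of simplices. Alaluusua et al. (2025) show that exact recovery of two uniformly sampled lines at a fixed angle requires $\sigma\ll1/n$, and they attain this up to logarithms. This is the noise regime studied here. Chen and Li (2026) give minimax rates for spectral estimation, with angles bounded away from zero. We know of no earlier sharp angle threshold for LINSCAN or for the local covariance methods above.

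## 3 Resolution Limits of LINSCAN

### 3.1 Motivation of the Threshold

Call a point **pure** if its whole neighborhood comes from one fault, and **mixed** otherwise. Informally, the points with $|S_i|<h$ are mixed, and their covariances are unlike those of pure points. Joining the two halves of a fault then takes a jump of length $2h$, which costs $2\sqrt2\,h$ when $\lambda=1$.

Moving from $A$ to $B$ instead turns a covariance of aspect ratio $q_0$ through the angle $\theta$. For small $h$, this costs about $\sqrt2\,\theta/q_0=2\sqrt2\,\gamma h$.

Both costs are proportional to $k$. A larger neighborhood sharpens the orientation, but it widens the gap by the same factor. Only the ratio $\gamma=\theta^2/w$ remains.

### 3.2 Behavior of the Neighborhood Graph

Let $\epsilon_{\rm join}$ be the least $\epsilon$ for which all outer points of $A$ lie in one component of $G_\epsilon$. Let $\epsilon_{\rm merge}$ be the least distance $D$ between an outer point of $A$ and an outer point of another fault. Then
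$$\epsilon_{\rm merge}\le\epsilon_{\rm join}\quad\Longrightarrow\quad k\text{ does not resolve the sample.}\tag{3}$$
Indeed, resolving requires $\epsilon_A\ge\epsilon_{\rm join}$. Some outer points of $A$ and of another fault $F$ are then within $\epsilon_A$ of each other. At level $\max(\epsilon_A,\epsilon_F)$ they are core and adjacent, so the cluster chosen at that level contains both.

The following lemmas compare the two quantities for every $k$.

**Lemma 3.1.** *If $L^{10}\le k\le(n\theta L)^2$, then w.h.p.*
$$\epsilon_{\rm join}\ge(1-o(1))\min\left\{2\sqrt2\,\lambda\bar h,\ \tfrac{15}8+\sqrt2\,\lambda\bar h\right\}.$$

**Lemma 3.2.** *Fix $a<a_1<a_2<1$. The following hold w.h.p.*

1. *If $k<L^{10}$, then $\epsilon_{\rm merge}=O(h)=O(L^{-40})$.*
2. *If $k\ge L^{10}$ and $h\le a_1$, then*
$$\epsilon_{\rm merge}\le2\sqrt2\,h\left(\gamma\sqrt{1+2\gamma^2h^2}+\lambda\gamma a_2+o(1)\right).$$
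*If $C$ is present, then also $\epsilon_{\rm merge}\le2\sqrt2\,\lambda h(\gamma'+o(1))$.*
3. *If $h>a_1$ and $k\le(n\theta L)^2$, then $\epsilon_{\rm merge}=o(1)$.*
4. *If $k>(n\theta L)^2$, then $\epsilon_{\rm merge}=0$.*

**Lemma 3.3.** *If $k<L^{10}$, then w.h.p. $\epsilon_{\rm join}\ge L^{-32}$.*

The proofs are in the appendix. One difficulty is that the sampling error of a local covariance can be much larger than $h$, so concentration alone does not give Lemma 3.2. We instead find neighborhoods on two faults whose sampling errors nearly agree.

### 3.3 The Thresholds

Define
$$\Gamma(\gamma,s)=\gamma\left(s+\sqrt{1+2\gamma^2s^2}\right),$$
and let $\gamma_a$ be the positive solution of $\Gamma(\gamma_a,a)=1$. Then $\gamma_{1/2}\approx0.627$, and $\gamma_a\to1$ as $a\to0$.

**Theorem 3.4.** *Consider the two-fault model with $\lambda=1$.*

1. *If $\theta^2=\gamma w$ for a constant $\gamma>\gamma_a$, then some sequence $k_n$ resolves the sample w.h.p.*
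2. *If $\theta\ge L^{50}/n$ and $\theta^2\le\gamma_0w$ for a constant $\gamma_0<\gamma_a$, then every sequence $k_n$ fails to resolve the sample w.h.p.*

The threshold depends on the width alone. Raising the sampling rate from $w^{-0.51}$ to $w^{-0.99}$ does not even improve its constant. In comparison, the outer parts of the two noisy faults are already disjoint when $\theta\gg\sigma L$.

Taking $\lambda$ small makes the jump across the junction cheaper. It makes the jump to a parallel fault cheaper by the same factor, which leads to a limit that holds in all units.

**Theorem 3.5.** *Consider the three-fault model with $H\ge\theta$.*

1. *If $\theta^2=\gamma w$ and $\theta H=\gamma'w$ for constants $\gamma>0$ and $\gamma'>1$, then for every fixed $0<\lambda<\min(\gamma,1)$, some sequence $k_n$ resolves the sample w.h.p.*
2. *If $\theta\ge L^{50}/n$ and $\theta H\le\gamma_0w$ for a constant $\gamma_0<1$, then for every fixed $\lambda>0$, every sequence $k_n$ fails to resolve the sample w.h.p.*

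Both negative statements are proved through the inequality $\epsilon_{\rm merge}\le\epsilon_{\rm join}$, which does not involve $m$. At any level that connects $A$, there is a direct edge between outer points of different faults. Deleting more vertices near the junction therefore cannot help.

## 4 A Modified Distance Measure

The obstruction is the cost of moving *along* a fault. For $0<\eta\le1$, define $D^\eta$ by replacing each $\Sigma^{-1}$ in $D_{\rm mean}$ with
$$\Sigma^{-1}-(1-\eta^2)I.$$
This matrix has smallest eigenvalue $\eta^2$, in the direction of the principal axis. Hence $D^\eta$ is symmetric, vanishes only on equal Gaussians, and equals $D$ when $\eta=1$.

**Theorem 4.1.** *In either model, suppose that*
$$L(\sigma^2/n)^{1/5}\le\theta\le\sqrt w,$$
*and that $\theta\le H\le w/\theta$ if $C$ is present. Use $D^\eta$ with $\lambda=1$ and $\eta=\gamma/2$. Then $k=\lfloor an\theta\rfloor$ resolves the sample w.h.p.*

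The smallest angle covered is $Ln^{-(2\beta+1)/5}$. This is below $\sqrt w$ by a factor of order $n^{(2-\beta)/10}/L$. We do not claim that it is optimal.

## 5 Conclusion

On thin faults, LINSCAN's ability to separate a crossing ends at an explicit multiple of the square root of the width. A change of units trades this limit against the separation of parallel faults, while discounting motion along a fault overcomes both limits.

The results are asymptotic and make no claim about a particular earthquake catalog. The lower bounds use the assumptions that $\sigma\ll1/n$ and that $A$ extends past $B$. Thick faults, faults of equal length and background noise remain open.

## Appendix A: Estimates for the Distance Measure

For a finite non-collinear set, let $v$ be the variance of the abscissas, $b$ the least-squares slope, and $e^2$ the mean squared residual. Put $q=e/\sqrt v$. The covariance of the set is $vMM^T$ and its normalized covariance is $\Sigma=MM^T/\nu$, where
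$$M=\begin{pmatrix}1&0\\b&q\end{pmatrix},\qquad\nu=\|M\|_2^2\in[1,\,1+b^2+q^2].$$
Let $\kappa=q^2/\nu^2$ be the smallest eigenvalue of $\Sigma$. Let $z=\operatorname{artanh}|\varrho|$, where $\varrho$ is the correlation coefficient. Primes refer to a second set, and $\Delta=\mu-\mu'$.

**Lemma A.1.**

1. *$D_{\rm mean}\ge\sqrt2\,|\Delta|$, and $\|\Delta\|_{\Sigma^{-1}}^2=\nu\left(\Delta_1^2+(\Delta_2-b\Delta_1)^2/q^2\right)$.*
2. *Let $t=(b-b')/q'$ and $p=q/q'$. If $b,b',q,q'=o(1)$ and $t,\log p$ are bounded, then*
$$D_{\rm cov}=(1+o(1))\,|t|\sqrt{2+t^2}+O(|p-1|).$$
3. *If $\kappa'/\kappa\ge x\ge1$, then $D_{\rm cov}\ge(x-1/x)/2$.*
4. *$|z-z'|\le2D_{\rm cov}$.*

*Proof.* For part 1, use $\Sigma\preceq I$ and $\Sigma^{-1}=\nu M^{-T}M^{-1}$.

For part 2, the matrix $\Sigma'^{-1/2}\Sigma\Sigma'^{-1/2}$ has the same eigenvalues as
$$\frac{\nu'}\nu(M'^{-1}M)(M'^{-1}M)^T=\frac{\nu'}\nu\begin{pmatrix}1&t\\t&t^2+p^2\end{pmatrix}.$$
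When $p=1$ and $\nu'=\nu$, its Frobenius distance from $I$ is $|t|\sqrt{2+t^2}$. In general,
$$|\nu'/\nu-1|=O(\|M-M'\|_2)=O\big(q'(|t|+|p-1|)\big).$$
This gives the estimate for the first norm in $D_{\rm cov}$. The second is the same with $(t,p)$ replaced by $(-t/p,1/p)$.

For part 3, evaluate both quadratic forms at the bottom eigenvector of $\Sigma$. This shows that $\Sigma^{-1}\Sigma'$ has an eigenvalue at least $x$. The two Frobenius norms are therefore at least $x-1$ and $1-1/x$.

For part 4, scaling the coordinates to unit variance shows that
$$\exp(2z)=\frac{1+|\varrho|}{1-|\varrho|}=\max_{(x,y)\ne0}\frac{\|(x,y)\|_\Sigma^2}{\|(x,-y)\|_\Sigma^2}.$$
Each of $\Sigma,\Sigma'$ is at most $1+2D_{\rm cov}$ times the other as a quadratic form. Hence $|z-z'|\le\log(1+2D_{\rm cov})$. ∎

## Appendix B: Local Structure of the Sample

Let $\mathcal E$ be the event that all $|W_i|\le L$ and that, on each fault and for every interval $I$ in its range,
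$$\big|\#\{i:S_i\in I\}-n|I|\big|,\quad\Big|\sum_{S_i\in I}W_i\Big|,\quad\Big|\sum_{S_i\in I}(W_i^2-1)\Big|\ \le\ L^2\big(1+\sqrt{n|I|}\big).$$
This event holds w.h.p. by Bernstein's inequality and a union bound. For the counts, take the union over intervals with endpoints in $\mathbb Z/n$ or at the ends of the fault. For the sums, take it over the $O(n^2)$ runs of consecutive points. All deterministic claims below are made on $\mathcal E$.

Every interval of length $L^5/n$ contains a point. Suppose $L^{10}\le k\le(n\theta L)^2$. Then $r=O(n\sigma L^2)$, so $r$ and $r/\bar h=\max(\theta,r)$ are polynomially small in $n$. So is $\sigma L/r$. Counting points gives the following bounds on the radius of $N_i$.

- It is always at most $(2+o(1))r$.
- It is at most $(1+o(1))r$ if $S_i$ is at least $2r$ from the ends of its fault.
- It is at least $(1-o(1))r$ if $i$ is pure.

For $k<L^{10}$, monotonicity in $k$ shows that every radius is at most $2L^{10}/n=o(\theta)$.

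**Lemma B.1.** *Let $L^{10}\le k\le(n\theta L)^2$ and put*
$$\omega=L^2/\sqrt k+L^3\sqrt{\sigma/r}=o(1).$$
*Suppose a disc of radius $O(r)$ meets a fault over the abscissa interval $I$, possibly empty. Then it contains $n|I|+O(\omega k)$ data points of that fault. If $|I|\ge cr$, their mean abscissa is within $O(\omega r)$ of the midpoint of $I$, and*
$$v=(1+O(\omega))\frac{|I|^2}{12},\qquad e=(1+O(\omega))\sigma,\qquad b=(\text{slope of the fault})+O(\omega q_0).$$

*Proof.* Noise affects whether a point lies in the disc only if its noiseless position is within $\sigma L$ of the circle. Such positions fill at most two intervals of length $O(\sqrt{r\sigma L})$, which hold $O(k\sqrt{\sigma L/r}+L^4)$ points. Since $W_i^2\le L^2$, these points change the count and the sums of $W_i$ and $W_i^2$ by $O(\omega k)$. The same holds for sums weighted by $U_i$ or $U_i^2$, where $U_i=(S_i-\operatorname{mid}I)/r=O(1)$.

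For the points with $S_i\in I$, apply $\mathcal E$ and summation by parts. The first two moments of $U_i$ are within $O(\omega)$ of their uniform values. The averages of $W_i$, $W_i^2-1$ and $U_iW_i$ are $O(\omega)$. The claims now follow from
$$b-\text{slope}=\sigma\operatorname{Cov}(S,W)/v,\qquad e^2=\sigma^2\big(\operatorname{Var}W-\operatorname{Cov}(S,W)^2/v\big).\qquad∎$$

In this range of $k$, every pure point therefore has
$$q=(1+O(\omega))q_0,\qquad b=\text{slope}+O(\omega q_0),\qquad\kappa=(1+o(1))q_0^2.\tag{4}$$
Its mean is within $O(r)$ of $X_i$ and within vertical distance $\sigma L$ of its fault.

We also need independent neighborhoods, for all $k\ge3$. Let $J_i$ consist of the $k$ points on the fault of $i$ that are closest to $i$ in abscissa, including $i$. Call $i$ **regular** if the next closest abscissa is within $Lr$ of $S_i$ and is farther than the $k$th by more than $4\sigma L$. Noise changes distances by at most $2\sigma L$, so a pure regular point has $N_i=J_i$.

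Associate with $J_i$ the vector
$$Y_i=\big(\log(q/q_0),\ (b-\text{slope})/q_0\big).$$
It is the same function of the pairs $(S_j,W_j)$ on every fault. Call $i$ **good** if it is regular and $\|Y_i\|_\infty\le K/\sqrt k$. A **block** is an abscissa interval of length $3Lr$ inside the range of a fault.

**Lemma B.2.** *For a suitable absolute constant $K$ and large $n$, the middle third of a block contains a good point with probability at least $1/3$. The regular points in the middle third, and their sets $J_i$, are determined by that fault's data in the block.*

*Proof.* The second claim follows from the definition. For the first, consider a point added to a Poisson process of rate $n$ on the line.

The $(k+1)$st distance has mean $r$, and its gap from the $k$th is exponential with rate $2n$. So the point is regular with probability at least $1-1/L-8n\sigma L$.

Given the abscissas,
$$ke^2/\sigma^2\sim\chi^2_{k-2},\qquad(b-\text{slope})\sqrt{kv}/\sigma\sim\mathcal N(0,1).$$
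The $k$th distance is $\mathrm{Gamma}(k-1)/(2n)$, and given this distance, the $k-2$ intermediate abscissas are independent and uniform. The law of $Y_i$ thus depends only on $k$, and the central limit theorem shows that $\sqrt k\,Y_i$ is tight over $k\ge3$. For large $K$, the point is good with probability at least $3/4$.

The middle third holds a Poisson number of points with mean $Lk/2\to\infty$, so w.h.p. it holds more than $Lk/4$. By the Mecke formula and Markov's inequality, the probability that at least $Lk/4$ of them are not good is at most $1/2$. ∎

## Appendix C: Proof of Lemma 3.1

We first establish three facts.

**(a) A pure point has $|S_i|\ge(1-o(1))\bar h$.** Suppose $|S_i|\le(1-c)\bar h$. The other crossing fault has a point with abscissa within $L^5/n=o(r)$ of $S_i$. Its distance from $X_i$ is at most $\theta|S_i|+o(r)\le(1-c+o(1))r$. This is less than the radius of a pure neighborhood.

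**(b) If $|S_i|\le\bar h/L$, then $\kappa\ge(4-o(1))q_0^2$.** Both $A$ and $B$ pass within $o(r)$ of $X_i$. If $N_i$ has radius $R$, both chords have half-length $R+o(r)$ and midpoint $S_i+o(r)$. Lemma B.1 gives $4nR=(1+o(1))k$. Hence $R=(1+o(1))r/2$ and $v=(1+o(1))r^2/12$.

Fitting one line leaves at least as much residual as fitting a separate line to each fault, so $e^2\ge(1-o(1))\sigma^2$. The ordinates vary by $o(r)$, so the covariance has largest eigenvalue $(1+o(1))v$. Its determinant is $ve^2$. Therefore
$$\kappa=(1+o(1))\,e^2/v\ge(12-o(1))\sigma^2/r^2=(4-o(1))q_0^2.$$

**(c) If $|S_i|>\bar h/L$ and $N_i$ has points of both $A$ and $B$, then $\kappa/q_0^2\to\infty$.** The set $N_i$ has no points of $C$, since its radius is $o(1)$. So one fault contributes at least $k/2$ points, two of which differ in abscissa by at least $r/2$. Take a third point from the other fault. Its abscissa has absolute value at least $\bar h/(2L)$.

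Without noise, these points form a triangle of area at least $r\min(r,\theta)/(8L)$. Noise changes the area by $O(r\sigma L)$, which is negligible because $\min(r,\theta)\ge1/n$. The triangle has diameter $O(r)$, so its width in every direction is at least $c\min(r,\theta)/L$.

A set of $k$ numbers with range $d$ has variance at least $d^2/(2k)$. Also $\min(r,\theta)^2/k\ge(nL)^{-2}$ in our range of $k$. The smallest eigenvalue of the covariance is thus at least $cn^{-2}L^{-4}$, while the largest is $O(r^2)$. Hence $\kappa/q_0^2\ge c(n\sigma L^2)^{-2}\to\infty$.

Now let $V$ be the set of pure points with positive abscissa. It contains the rightmost point of $A$ but not the leftmost. Some edge of $G_{\epsilon_{\rm join}}$ therefore joins $i\in V$ to $j\notin V$. We use (a), (4) and parts 1 and 3 of Lemma A.1, noting that each mean is within $o(\bar h)$ of its point.

- If $j$ is pure, or $N_j$ contains a point of $C$, then $S_j\le-(1-o(1))\bar h$. So $D\ge(2\sqrt2-o(1))\lambda\bar h$.
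- If $j$ is as in (b), then $D\ge\frac{15}8-o(1)+(\sqrt2-o(1))\lambda\bar h$.
- If $j$ is as in (c), then $D\to\infty$.

These cases are exhaustive. ∎

## Appendix D: Proof of Lemma 3.2

**Parts 1 and 2.** In both parts $h\le a_1$, since $k<L^{10}$ implies $h\le L^{-40}$ by (1). Take $F=B$ with a fixed nondegenerate compact interval $I\subset(a_1,a_2)$, or $F=C$ with $I=[-1.9,-1.6]$. All points with abscissa in $I$ are outer. They are pure by the radius bounds in Appendix B.

Place at least $c/(Lr)$ disjoint blocks in $I$. Divide $[-K/\sqrt k,K/\sqrt k]^2$ into cells of side at most $h/L$, using
$$Q=O\big(\max\{1,L^2/(h^2k)\}\big)$$
cells. For each block, and for each of $A$ and $F$, record the cell containing $Y_i$ for the leftmost good point of the middle third, if there is one.

The two records are independent and identically distributed. By Lemma B.2 and Cauchy–Schwarz, they name the same cell with probability at least $1/(9Q)$. The expected number of matching blocks is therefore at least
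$$c\min\{1/(Lr),\ nh^2/L^3\}.$$
This tends to infinity, because $r\le\theta$ and $nh^2=k^2/(4n\theta^2)\ge c/(n\sigma)$. The blocks are independent, so w.h.p. some block matches.

The two points of a match satisfy $|p-1|=O(h/L)$, and $\Delta_1=O(Lr)=o(h)$. Moreover, $b/q$ and $b'/q'$ are bounded, and $\sigma L/q_0=O(Lr)=o(h)$.

For $F=B$, we have
$$|b-b'|=\theta+O(q_0h/L),\qquad|\Delta_2|\le\theta a_2+2\sigma L.$$
For every $k$, the ratios $q/q_0$ and $q'/q_0$ are bounded above and below. Lemma A.1 and (2) then give $D=O(h)$, which proves part 1. For $k\ge L^{10}$ these ratios are $1+o(1)$, so
$$D_{\rm cov}=2\gamma h\sqrt{2+4\gamma^2h^2}+o(h),\qquad D_{\rm mean}\le2\sqrt2\,\gamma ha_2+o(h).$$

For $F=C$, we have $t=O(h/L)$ and $|\Delta_2|\le H+2\sigma L$. Hence $D_{\rm cov}=o(h)$ and $D_{\rm mean}\le2\sqrt2\,\gamma'h+o(h)$. This proves part 2.

**Part 3.** Here $k>2a_1n\theta\ge L^{10}$. Put $s=(a+a_1)/2$ and $\delta=\theta s$, so that $\delta\le(s/a_1)r$. Choose one point on $A$ and one on $B$, each with abscissa $s+o(r)$.

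Consider either neighborhood, and let $R$ be its radius. Its chords have midpoints $s+o(r)$. Up to $o(r)$, their half-lengths are $R$ and $R'=\sqrt{(R^2-\delta^2)_+}$. Lemma B.1 gives $R+R'=r+o(r)$. Since $R+R'$ increases with $R$ at rate at least 1,
$$R=\alpha r+o(r),\qquad R'=(1-\alpha)r+o(r),\qquad\alpha=\tfrac12(1+\delta^2/r^2).$$
Both $\alpha$ and $1-\alpha$ are bounded below.

The ordinates of the two pieces are $0$ and $\delta$, up to $O(\theta r+\sigma L)=o(\delta)$. By Lemma B.1, the covariance has off-diagonal entry $o(r\delta)$ and diagonal entries
$$(1+o(1))\frac{\alpha^3+(1-\alpha)^3}3\,r^2,\qquad(1+o(1))\,\alpha(1-\alpha)\delta^2.$$
These expressions are the same for both points, so $D_{\rm cov}=o(1)$.

The means differ by $(o(r),O(\delta))$. This vector has Mahalanobis length $O(1)$ for the unnormalized covariances. Normalization multiplies that length by $O(r)$, so $D_{\rm mean}=o(1)$.

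**Part 4.** Here $\theta^2/r<2/(nL^2)$ and $\theta=o(r)$. Call $x\in A$ and $x'\in B$ a *close pair* if their abscissas $S,S'$ lie in $[0.6,0.9]$ and $|S-S'|\le1/(nL^2)$. The number of close pairs has mean of order $n/L^2$ and variance of at most that order.

For a close pair, let $d_j$ be the distance from $(S,0)$ to the noiseless position of $X_j$, with order statistics $d_{(1)}\le d_{(2)}\le\cdots$. Call the pair *bad* if there are more than $k$ points and
$$d_{(k)}\le r/3\quad\text{or}\quad d_{(k+1)}-d_{(k)}\le1/(nL).$$

By the Mecke formula, we may treat the other points as an independent copy of the process. At most two faults lie over any abscissa. So the number of other points with $d_j\le r/3$ is Poisson with mean at most $2k/3$, and the first alternative has probability $o(1)$. Beyond $r/3$, the $d_j$ form a Poisson process of intensity $O(n)$, so the second alternative adds $O(1/L)$. By Chebyshev's and Markov's inequalities, w.h.p. some close pair is not bad.

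Fix such a pair. If there are at most $k$ points, all neighborhoods coincide. Otherwise, consider a point with $d_j\ge r/4$ and noiseless ordinate $y_j$. Moving the base point from $(S,0)$ to $(S,\theta S)$ changes its distance by at most
$$\theta(2|y_j|+\theta)/d_j.$$
This is $O(\theta^2/r)$ on $A\cup B$ and $O(\theta H)=O(\sigma)$ on $C$. After accounting for $|S-S'|$ and the noise, its distances from $x$ and from $x'$ are both $d_j+O(1/(nL^2))$.

Points with $d_j<r/4$ are within $r/4+o(r)$ of both $x$ and $x'$. Hence both neighborhoods equal $\{j:d_j\le d_{(k)}\}$, and $D=0$. ∎

## Appendix E: Proof of Lemma 3.3

We find a point with an unusually large local correlation, and show that too few such points exist to connect it to the rest by short steps. All points with abscissa in $I=[1.2,1.8]$ are pure points of $A$.

For $k$ points of $A$ selected using only the abscissas, $\varrho$ is the cosine between a fixed vector and a uniform direction in $\mathbb R^{k-1}$. Its density is proportional to $(1-\varrho^2)^{(k-4)/2}$. So $z$ has density proportional to $(\cosh z)^{-(k-2)}$ on $(0,\infty)$.

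Choose $T$ with $\mathbb P(z>T)=L^{20}/n$. The log-density is $k$-Lipschitz, so
$$\mathbb P(z>T+1/k)\ge L^{20}/(3n).$$

The interval $[1.4,1.6]$ contains at least $cn/L^{11}$ disjoint blocks. Independently, each has a regular point in its middle third with probability at least $1/3$. Regularity depends only on the abscissas. Hence w.h.p. some point $i_0$ in this interval has a neighborhood with $z>T+1/k$.

Next, fix an integer $\ell>1/(\beta-1)$. The probability that some interval of length $4\sigma L$ holds more than $\ell$ abscissas of $A$ is $O(n(4n\sigma L)^\ell)=o(1)$.

For $S_i\in I$, let $d$ be the $k$th smallest value of $|S_j-S_i|$. The set $N_i$ contains every point with $|S_j-S_i|<d-2\sigma L$ and none with $|S_j-S_i|>d+2\sigma L$. So it is one of at most $4^\ell$ sets of size $k$ determined by the abscissas. There are $O(n)$ such sets in total. By Markov's inequality, w.h.p. at most $L^{21}$ points with abscissa in $I$ have $z>T$.

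Suppose $\epsilon_{\rm join}<L^{-32}$, and take a simple path in $G_{\epsilon_{\rm join}}$ from $i_0$ to the leftmost point of $A$. By Lemma A.1, its first $\lfloor L^{21}\rfloor$ steps change $z$ by at most $2L^{-11}<1/k$, and they move the mean by $o(1)$. The path therefore has not ended, and it has visited more than $L^{21}$ points with abscissa in $I$ and $z>T$. This is a contradiction. ∎

## Appendix F: Proofs of the Theorems

### F.1 The Negative Statements

Choose $a<a_1<a_2<1$ close enough to $a$ that $\Gamma(\gamma_0,a_2)<1$ for Theorem 3.4, or $2\gamma_0a_2<1$ for Theorem 3.5. By passing to subsequences, we may assume that $k_n$ stays in one case of Lemma 3.2. We verify the hypothesis of (3).

In case 1, Lemma 3.3 gives $\epsilon_{\rm merge}=O(L^{-40})<L^{-32}\le\epsilon_{\rm join}$. In case 3, $\epsilon_{\rm merge}=o(1)$, while Lemma 3.1 gives $\epsilon_{\rm join}\ge c$. In case 4, $\epsilon_{\rm merge}=0$. It remains to treat case 2, where $\bar h=h$.

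For Theorem 3.4, we have $\lambda=1$ and $\sqrt2\,h<15/8$, so the minimum in Lemma 3.1 is its first term. Thus
$$\epsilon_{\rm merge}\le2\sqrt2\,h\big(\Gamma(\gamma_0,a_2)+o(1)\big)<(1-o(1))\,2\sqrt2\,h\le\epsilon_{\rm join}.$$

For Theorem 3.5, we have $\gamma\le\gamma'\le\gamma_0$, so $\gamma h\le\gamma a_2<\frac12$. The two bounds in case 2 give
$$\epsilon_{\rm merge}\le\min\left\{(\gamma_0+o(1))\,2\sqrt2\,\lambda h,\ \ \sqrt3+\sqrt2\,\lambda h+o(1)\right\}.$$
Since $\gamma_0<1$ and $\sqrt3<15/8$, each term is below the corresponding term of Lemma 3.1. ∎

### F.2 The Positive Statements

We treat all three theorems together, with $\eta=1$ for the first two. Fix $h_0\in(0,a)$ and take $k=\lfloor2n\theta h_0\rfloor$. Then $h\to h_0$ and $L^{10}\le k\le(n\theta L)^2$.

By the radius bounds, every point with $|S_i|\ge h_0+c$ is pure, for any fixed $c>0$. Near $C$ and near the ends of the faults, this uses $(2+o(1))r<\theta\le H$, which holds because $h_0<\frac12$. In particular, all outer points are pure. Facts (b) and (c) of Appendix C show that every pure point is at distance at least $15/8-o(1)$ from every mixed point.

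Put $u=2\gamma h$ and $\rho=\omega+Lr+q_0+\theta$. Since $r\asymp\theta$ and $n\sigma L^2\to0$,
$$\frac\rho\gamma=O\left(\frac{L^2\sigma}{\sqrt n\,\theta^{5/2}}+\frac{L\sigma}\theta\right)=o(1)$$
whenever $\theta\ge L(\sigma^2/n)^{1/5}$. This covers all three theorems.

Consider two pure points whose means have abscissas $s,s'$. By Lemma A.1, the modified quadratic form equals
$$(\eta^2+\nu-1)\Delta_1^2+\nu(\Delta_2-b\Delta_1)^2/q^2-(1-\eta^2)\Delta_2^2,$$
with $0\le\nu-1=O(\rho^2)$. Combining this with (2), (4) and part 2 of Lemma A.1 gives three estimates.

- **Same fault.** Both $D_{\rm cov}$ and $(\Delta_2-b\Delta_1)/q$ are $O(\rho)$. Hence $D^\eta\le\sqrt2\,\lambda\eta|s-s'|+o(\gamma)$.
- **$B$ and another fault.** We have $D_{\rm cov}=(1+o(1))u\sqrt{2+u^2}$. If the other fault is $A$, the two values of $|\Delta_2-b\Delta_1|/q$ are $u|s|+o(\gamma)$ and $u|s'|+o(\gamma)$. For $\eta=1$, fact (a) then gives $D_{\rm mean}\ge(1-o(1))\sqrt2\,uh$.
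- **$A$ and $C$.** We have $|\Delta_2-b\Delta_1|/q=(1+o(1))\,2\gamma'h$, and $\Delta_2$ is negligible in comparison. Hence $D^\eta\ge(1-o(1))\,2\sqrt2\,\lambda\gamma'h$.

We now choose the level $\epsilon$.

- For Theorem 3.4, choose $h_0$ with $\Gamma(\gamma,h_0)>1$. Pure points of different faults are at least $2\sqrt2\,h_0\Gamma(\gamma,h_0)-o(1)$ apart. Take a constant $\epsilon$ slightly above $2\sqrt2\,h_0$.
- For Theorem 3.5, they are at least $2\sqrt2\,h_0\min(\gamma,\lambda\gamma')-o(1)$ apart, and $\min(\gamma,\lambda\gamma')>\lambda$. Take a constant $\epsilon$ slightly above $2\sqrt2\,\lambda h_0$.
- For Theorem 4.1, take $h_0=a/2$. They are at least $(1-o(1))\,2\sqrt2\,\gamma h_0$ apart, while $\sqrt2\,\eta\cdot2h_0=\sqrt2\,\gamma h_0$. Take $\epsilon=2\gamma h_0$.

In each case we can keep $\epsilon<\sqrt2<15/8$. A pure point is then adjacent only to pure points of its own fault. For some constant $c>0$, it is adjacent to all such points within abscissa distance $2h_0+c$.

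The pure points of each fault are therefore connected, including across the junction, and each has at least $nh_0/2$ neighbors. For every $m\le nh_0/2$, they form a cluster whose outer points are exactly those of that fault. ∎
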